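# Evaluating Two Agents with Pass/Fail Tests Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator who posts a single scoring rule wants every agent to respond with desirable effort. When features are observed exactly, Alon et al. (2020) decide in polynomial time whether a monotone rule elicits a given effort profile from any number of agents. We study the same question when each feature is the probability of passing an independent test, and only the test results are seen. For one agent, linear rules still suffice. For two agents with unboundedly many features and actions, the problem is EXPTIME-hard, so it unconditionally has no polynomial-time algorithm. It is PSPACE-complete for every fixed number of actions that is at least seven. For a fixed number of features it is in P, as are the variants that are NP-complete without noise. The lower bounds concern exact best responses and use exponentially small probabilities. The EXPTIME bound also uses the standard convention that ties are broken in the evaluator's favor.

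## 1 Introduction

An instructor never sees how well a student has mastered a topic. She sees whether the student answered a question correctly, and even a well-prepared student sometimes does not. If the grade is a weighted sum, this hardly matters for incentives, since the expected grade is the same weighted sum of the chances of success. It does matter once she drops the worst result, or insists on a pass in every part of the course.

Such nonlinear rules are what a diverse class calls for. Kleinberg and Raghavan (2019) consider an agent who divides *effort* among *actions*, which raise *features*, which a *mechanism* converts into a score. They prove that whatever a monotone mechanism can incentivize, a linear one can as well. Alon, Dobson, Procaccia, Talgam-Cohen, and Tucker-Foltz (2020) show that this fails when several agents face one mechanism, and they supply a replacement. Given effort profiles can be incentivized exactly when no cycle of a certain *imitation graph* contains a strict edge, and in that case an explicit max-min formula does the job.

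Both papers let the evaluator observe the features exactly. In their Appendix A, Alon et al. point out that features can be read as probabilities. They also note that their evaluator then knows more than the principal of contract theory, who sees only a random outcome. We ask how much of the multiagent theory rests on this extra information:

> *If the evaluator sees only which tests an agent passed, can she still tell whether some monotone mechanism induces every agent to choose desirable actions, and can she write that mechanism down?*

### 1.1 Our Results

Alon et al. define four problems for monotone mechanisms. The evaluator may want to incentivize all agents or a maximum number of them, and she may prescribe an effort profile or a set of admissible actions. Table 1 shows what happens to these problems under pass/fail observation. The four corresponding problems for linear mechanisms are unaffected.

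| Problem # | Incentivize | Admissible set | Exact features (Alon et al.) | Pass/fail, const. $n$ | Pass/fail, const. $m\ge7$ | Pass/fail, general |
|---|---|---|---|---|---|---|
| 1 | all agents | profile | P | P | PSPACE-c | EXPTIME-hard |
| 2 | all agents | actions | NP-c (P for const. $n$) | P | PSPACE-c | EXPTIME-hard |
| 3 | max # | profile | NP-c (even for $n=2$) | P | PSPACE-c | EXPTIME-hard |
| 4 | max # | actions | NP-c (even for $n=2$) | P | PSPACE-c | EXPTIME-hard |

*Table 1: Here $n$ is the number of features, $m$ is the number of actions, and "-c" abbreviates "-complete". The hardness results in the last two columns hold with two agents and one admissible action.*

The main result is the last column (Theorem 4.3). One agent can be handled by linear programming, whereas for two agents no polynomial-time substitute for the imitation graph exists. The difficulty extends to the mechanisms themselves. Unless $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$, there are solvable two-agent instances in which no successful mechanism has polynomial-size circuits (Corollary 4.4).

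Underlying these results is a universality theorem (Theorem 3.1). The incentives of just two agents can impose one lower bound and any number of upper bounds on the expected values of a monotone function. Our constructions also show that optimizing over monotone *contracts* is PSPACE-hard for a single agent with six actions and independent binary outcomes (Corollary 4.6).

### 1.2 Related Work

The closest work is that of Kleinberg and Raghavan (2019) and Alon et al. (2020). Haghtalab et al. (2020) and Ahmadi et al. (2022) also design one rule for a population, in models where agents pay to move their features.

Our observation model comes from contract design. Dütting, Roughgarden, and Talgam-Cohen (2020) study a single agent whose actions induce product distributions on $\{0,1\}^n$. Their problems are NP-hard for three actions, but lie in NP because an optimal contract pays on only a few outcomes. Monotonicity destroys this sparsity. Saig, Talgam-Cohen, and Tolkowsky (2026) study contracts over many pass/fail tasks, and Guruganesh, Schneider, and Wang (2021) study contracts for several types with explicitly listed outcomes.

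Several ingredients of our proofs are classical:

- Linear programs can simulate computation (Dobkin, Lipton, and Reiss 1979), and succinct encoding tends to raise complexity exponentially (Papadimitriou and Yannakakis 1986).
- Monotone functions are unconstrained on a single level of the cube, as in the slice functions of Berkowitz (1982).
- Many equations can be packed into one product of primes, as in the hardness of Subset Product (Garey and Johnson 1979).

Subset Product and Knapsack have been used to prove #P-hardness of distances involving product distributions (Bhattacharyya et al. 2024; Taşkesen et al. 2022). Our task is to express an exponentially large linear program using only two agents, each of whom may mix their actions freely.

## 2 The Model

An instance has actions $1,\dots,m$, features $1,\dots,n$, and agents $s_1,\dots,s_\ell$. Agent $s_k$ has an *effort conversion matrix* $\alpha^k\in[0,1]^{m\times n}$, with rational entries written in binary and no zero column. An *effort profile* is a vector $x\ge0$ with $\sum_jx_j=1$; unused effort would never help. It yields the feature vector $F^k(x)=\sum_jx_j\alpha^k_j$, where $\alpha_j^k$ is the $j$th row.

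We depart from Alon et al. in what is observed. Test $i$ is passed with probability $F^k(x)_i$, independently of the other tests, and the evaluator sees only the *outcome* $z\in\{0,1\}^n$. We write $|z|$ for the sum of the coordinates of a vector $z$.

For a function $f$ on outcomes, let $\hat f(q)$ be its expectation when the passing probabilities are $q\in[0,1]^n$. If $f$ is nondecreasing with values in $[0,1]$, then every partial derivative of $\hat f$ lies in $[0,1]$.

A *monotone mechanism* is a nondecreasing, nonconstant function $M:\{0,1\}^n\to\mathbb R_{\ge0}$. It is *linear* if $M(z)=\beta\cdot z$. Agent $s_k$ maximizes $\hat M(F^k(x))$.

The admissible profiles are either one given profile, or all profiles supported on a given set of actions. As in the earlier papers, ties favor the evaluator, so an agent is *incentivized* if some best response is admissible. In the decision versions of Problems 3 and 4, the required number of agents is part of the input.

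Alon et al. also require that the score can always be strictly increased by raising some features. Our lower bounds do not depend on this choice. In the yes-instances, the expected score has this property at every attainable feature vector. In the no-instances, every nonconstant nondecreasing mechanism fails.

### 2.1 Examples

Noise removes some of the advantage of nonlinear mechanisms, but not all of it.

**Example 2.1.** Two students both obtain $(0.4,0.4)$ by studying. Cheating gives $(0,0.9)$ to the first and $(0.9,0)$ to the second. Up to scaling, this is an example of Alon et al., who observe that $\min(F_1,F_2)$ makes both students study.

With pass/fail tests, nothing does. The gradient $\beta$ of $\hat M$ at $(0.4,0.4)$ is nonnegative and nonzero. Deterring a small amount of cheating requires $4\beta_1\ge5\beta_2$ and $4\beta_2\ge5\beta_1$, which is impossible.

**Example 2.2.** Now let studying give $(0.2,0.6)$ to the first student and $(0.6,0.2)$ to the second. A linear mechanism would need $2\beta_1\ge3\beta_2$ and $2\beta_2\ge3\beta_1$, so none exists. Under $M(z)=z_1z_2$, however, a student who spends effort $t$ on cheating expects $0.12-0.06t-0.06t^2$, so both study.

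## 3 The Power of Two Agents

In this section we show that two agents can force a mechanism to satisfy a long list of constraints. All of our lower bounds for evaluation pass through this result.

### 3.1 Score Specifications

A *specification* consists of one *floor* $(p,b_0)$ and $K\ge1$ *ceilings* $(Y_k,b_k)$. Here $p\in(0,1]^n$, each $Y_k\subseteq[0,1]^n$ is the convex hull of a list of points, and $b_0,\dots,b_K\in[0,1]$. All data are rational. A *solution* is a nondecreasing $f:\{0,1\}^n\to[0,1]$ such that
$$\hat f(p)\ge b_0,\qquad \hat f(y)\le b_k\quad\text{for all }k\in[K]\text{ and }y\in Y_k.$$

**Theorem 3.1.** *Given a specification whose ceilings list $r$ points in total, one can construct in polynomial time an instance with two agents and $r+3$ actions, only the first of which is admissible, with the following property. A monotone mechanism incentivizing both agents exists if and only if the specification has a solution.*

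*Moreover, if $M$ is such a mechanism, then a solution is obtained from $M-M(\mathbf 0)$ by fixing the added features to prescribed values and multiplying by a positive constant.*

It is tempting to turn each listed point into an inadmissible action. But an agent can mix actions belonging to different ceilings, and $\hat f$ may be much larger at the mixture than at its ingredients.

We therefore attach a *selector* test to each ceiling, and force the mechanism to award the same large prize whenever at least one selector is passed. Spreading effort over several selectors then wastes some probability on passing two at once. This loss outweighs any gain from mixing.

### 3.2 The Construction

We first normalize the specification. Append a feature whose probability is $1/2$ in $p$ and $0$ throughout every $Y_k$. Replace $b_0$ by $(1+b_0)/2$, and add the ceiling $(\{\mathbf 1\},1)$.

Given a solution of the old specification, take its maximum with the new bit, and scale it down until the floor holds with equality. This solves the new specification. Conversely, any nondecreasing $f\ge0$ satisfying the new constraints is at most $1$, so setting the new bit to $0$ gives a solution of the old specification.

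From now on $n,K,p,b_0$ refer to the normalized specification. In particular, $K\ge2$ and $b_0\ge1/2$.

For $\sigma\in[0,1]^K$ let $u(\sigma)=1-\prod_k(1-\sigma_k)$. Define
$$N=4n+8,\qquad \pi=\frac1{4K},\qquad \rho=u(\pi\mathbf 1),\qquad \rho'=u(2\pi\mathbf 1),$$
$$\theta=\rho/\rho',\qquad H=b_0/\rho',\qquad c=\rho H=\theta b_0,\qquad \delta=\theta\,4^{-N}.$$
We have $0.22<1-e^{-1/4}\le\rho<1/4$ and $\rho<\rho'\le2\rho$. Hence $1/2\le\theta<1$, $H>1$, and $c\ge1/4$. Define $\pi_k$ by either of the equivalent equations
$$\pi_kH+(1-\pi_k)\delta b_k=c,\qquad (1-\pi_k)(1-\delta b_k/H)=1-\rho. \tag{1}$$
Then $1/5\le\rho-\delta\le\pi_k\le\rho$.

The instance has the $n$ *core* features of the specification, $N$ *gates*, one *damper*, and $K$ *selectors*. The conversion rates are as follows, where $e_k$ is the $k$th unit vector.

| Agent | Action | Core | Each gate | Damper | Selectors |
|---|---|---|---|---|---|
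| $s_1$ | 1 | $p$ | $1$ | $1$ | $\mathbf 0$ |
| $s_1$ | every other action | $\mathbf 0$ | $0$ | $0$ | $2\pi\mathbf 1$ |
| $s_2$ | 1 | $\mathbf 0$ | $0$ | $0$ | $\pi\mathbf 1$ |
| $s_2$ | 2 | $p$ | $1$ | $\theta$ | $\mathbf 0$ |
| $s_2$ | one per listed point $y$ of each $Y_k$ | $y$ | $1/4$ | $\theta$ | $\pi_ke_k$ |

*Proof of Theorem 3.1.* For the forward direction, suppose $M$ incentivizes both agents. Subtract a constant so that $M(\mathbf 0)=0$. Let $f(z)=M(z;\mathbf 1;1;\mathbf 0)$ and $h(w)=M(\mathbf 0;\mathbf 0;0;w)$.

Comparing actions 1 and 2 gives $\hat f(p)\ge\hat h(2\pi\mathbf 1)$ for $s_1$, and $\hat h(\pi\mathbf 1)\ge\theta\hat f(p)$ for $s_2$. Thus
$$\frac{\hat h(\pi\mathbf 1)}{\rho}\ \ge\ \frac{\hat f(p)}{\rho'}\ \ge\ \frac{\hat h(2\pi\mathbf 1)}{\rho'}. \tag{2}$$

Let $h_j$ be the average of $h(w)$ over $|w|=j$, so that $h_1\le\dots\le h_K$. The outer terms of (2) are averages of these numbers under the binomial distributions with parameters $\pi$ and $2\pi$, conditioned on $j\ge1$. The likelihood ratio of the second distribution to the first is strictly increasing. The second therefore puts strictly more mass on each tail $\{j\ge i\}$ with $2\le i\le K$.

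Consequently (2) forces $h_1=h_K$. Call this value $H'$. Then $h(w)=H'$ for every $w\ne\mathbf 0$, and $\hat f(p)=\rho'H'$.

If $H'=0$, then $s_2$ earns nothing from action 1. An even split between actions 1 and 2 passes all tests with positive probability, and $M(\mathbf 1)>0$, which is a contradiction.

We may thus rescale $M$ so that $H'=H$. Now $\hat f(p)=b_0$, and $s_2$ earns $c$ from action 1. For any $y\in Y_k$, agent $s_2$ can mix the actions of ceiling $k$ to obtain core vector $y$. By monotonicity this earns at least $\pi_kH+(1-\pi_k)\delta\hat f(y)$. Comparing with (1) gives $\hat f(y)\le b_k$, as required.

For the backward direction, let $f$ be a solution with $\hat f(p)=b_0$. Define $M$ to pay

- $H$, if some selector is passed;
- $f(z)$, if no selector is passed, all gates and the damper are passed, and the core outcome is $z$;
- $0$ otherwise.

This mechanism is monotone because $f\le1<H$. The expected score is
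$$V=Hu+(1-u)v,$$
where $u$ is the probability of passing some selector, and $v$ is $\hat f$ of the core vector times the probability of passing all gates and the damper. Action 1 gives $V=b_0$ for $s_1$ and $V=c$ for $s_2$.

We will use one elementary estimate. If $|\sigma|\le1/2$, the derivative of $s\mapsto u(s\sigma)$ on $[0,1]$ lies between $|\sigma|/2$ and $|\sigma|$. The interval $[1-t,1]$ therefore accounts for at least a fraction $t/(2-t)\ge t^2$ of the total increase. That is,
$$u((1-t)\sigma)\le(1-t^2)\,u(\sigma). \tag{3}$$
Three claims now complete the proof.

**Claim 1:** *Agent $s_1$ cannot exceed $b_0$.* With effort $t$ on action 1, we have $Hu\le(1-t^2)b_0$ by (3), and $v=t^{N+1}\hat f(tp)\le t^2b_0$.

**Claim 2:** *Agent $s_2$ cannot exceed $c$ without using action 2.* Let $\lambda_0$ be the effort on action 1. Let $\lambda_k$ be the effort on the actions of ceiling $k$, and let $y_k\in Y_k$ be their weighted average. Put $\lambda=1-\lambda_0$ and $\Delta=\sum_{k\ge1}\lambda_k(1-\lambda_k)$.

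The probability $\sigma_k$ of selector $k$ is the mean of a random variable that equals $\pi$ with probability $\lambda_0$, equals $\pi_k$ with probability $\lambda_k$, and is $0$ otherwise. Since $\pi_k-\pi\ge1/5-1/8=3/40$, its variance is at least $(3/40)^2\lambda_k(1-\lambda_k)$. Apply Jensen's inequality to the concave function $\xi\mapsto\ln(1-\xi)+\xi^2/2$, and sum over $k$. This gives
$$\ln(1-u)\ \ge\ \lambda_0\ln(1-\rho)+\sum_{k\ge1}\lambda_k\ln(1-\pi_k)+\frac{\Delta}{400}. \tag{4}$$

The core vector $y=\sum_{k\ge1}\lambda_ky_k$ exceeds $y_k$ by at most $1-\lambda_k$ in each coordinate. Hence $\hat f(y)\le b_k+n(1-\lambda_k)$ for every $k$, and
$$v=\delta\lambda^{N+1}\hat f(y)\le\delta\sum_{k\ge1}\lambda_k\hat f(y)\le\delta\sum_{k\ge1}\lambda_kb_k+\delta n\Delta\le\frac12.$$
The function $\xi\mapsto\ln(1-\xi)$ is concave and $2$-Lipschitz on $[0,1/2]$, so
$$\ln(1-v/H)\ \ge\ \sum_{k\ge1}\lambda_k\ln(1-\delta b_k/H)-2\delta n\Delta. \tag{5}$$

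Add (4) and (5), and use (1) together with $2\delta n\le1/400$. The result is $(1-u)(1-v/H)\ge1-\rho$. Therefore $V=H-H(1-u)(1-v/H)\le\rho H=c$.

**Claim 3:** *Action 2 does not help $s_2$.* Fix a profile as in Claim 2, with its $\sigma$, $y$ and $\lambda$, and note that $1/5\le|\sigma|\le1/4$. Put effort $t$ on action 2 and effort $s=1-t$ on this profile. Then
$$u=u(s\sigma),\qquad v=(t+s\lambda/4)^N\,\theta\,(t+s\lambda)\,\hat f(tp+sy).$$

Suppose $t\ge1/4$. We have $t+s\lambda/4\le e^{-s/2}$ and $\hat f(tp+sy)\le b_0+ns\le b_0e^{2ns}$. Hence $v\le ce^{-4s}\le ct^2$, using $e^{-2s}\le1-s$ on $[0,3/4]$. By (3) and Claim 2, $Hu\le(1-t^2)c$. Thus $V\le c$.

On $0\le t\le1/4$, each gate has probability at most $1/2$. So $v\le1/2$ and $dv/dt\le(2N+n+1)2^{-N}<1/20$, while $du/dt\le-|\sigma|/2\le-1/10$. It follows that
$$\frac{dV}{dt}=(H-v)\frac{du}{dt}+(1-u)\frac{dv}{dt}<0.$$
Hence $V$ is at most its value at $t=0$, which is at most $c$ by Claim 2. □

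## 4 Complexity of the Evaluation Problem

### 4.1 Algorithmic Results

The theorem of Kleinberg and Raghavan survives noise, so the second agent in our lower bounds is necessary.

**Proposition 4.1.** *With one agent, every profile that is a best response to a monotone mechanism is a best response to a linear one.*

*Proof.* Suppose no linear mechanism makes the feature vector $a$ optimal. By the minimax theorem, some attainable $q$ exceeds $a$ strictly in every coordinate. Couple the two outcomes using one uniform random variable per test. The outcome under $q$ always dominates the outcome under $a$, and with positive probability they are $\mathbf 1$ and $\mathbf 0$. Hence $\hat M(q)>\hat M(a)$ for every monotone $M$. □

**Theorem 4.2.** *For any number of agents, Problems 1–4 with pass/fail features are*

1. *solvable in polynomial time if the number of features is constant, and*
2. *in PSPACE if the number of actions is constant.*

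Part 1 holds because a mechanism is then a point in a space of constant dimension. This permits a semialgebraic version of the arrangement method that Alon et al. use for linear mechanisms. Both parts are proved in Appendix D.

### 4.2 Hardness Results

With a single admissible action, Problems 1 and 2 coincide, and they are special cases of Problems 3 and 4. By Theorem 3.1, it therefore suffices to construct hard specifications.

**Theorem 4.3.** *With pass/fail features and unboundedly many features and actions, Problems 1–4 are EXPTIME-hard, even for two agents and one admissible action. If effort is restricted to multiples of $1/Q$, for an integer $Q$ given in the input, they are EXPTIME-complete.*

By the time hierarchy theorem, none of these problems is in P.

The proof, in Appendix B, has three steps. We first write an exponentially long computation as a packing linear program. One floor and two ceilings then fix $f$ everywhere except on a chosen subset of one level of the cube, where its values serve as the variables. Finally, one more ceiling with polynomially many listed points imposes all of the exponentially many packing constraints, each at a different mixture of those points.

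In a yes-instance, every successful mechanism must contain the whole computation. This has the following consequence.

**Corollary 4.4.** *Unless $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$, there is a polynomial-time constructible sequence of solvable two-agent instances such that, for every choice of successful mechanisms $M$, no polynomial-size circuits decide whether $M(z)>M(\mathbf 0)$.*

With few actions, the upper bound of Theorem 4.2 is tight.

**Theorem 4.5.** *For every constant number $m\ge7$ of actions, Problems 1–4 with pass/fail features are PSPACE-complete, even for two agents. It is also PSPACE-hard to distinguish instances where some monotone mechanism makes the admissible action the unique best response of both agents from instances where no monotone mechanism incentivizes both.*

The same construction applies to contracts. In the model of Dütting, Roughgarden, and Talgam-Cohen (2020), a single agent picks one action, which has a cost and induces a product distribution on $\{0,1\}^n$. The principal has an additive reward and commits to a nonnegative payment for each outcome. The agent maximizes expected payment minus cost, breaking ties in the principal's favor. We do not impose their convention that a costlier action has a higher expected reward.

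**Corollary 4.6.** *With six actions, it is PSPACE-hard to decide whether some contract with nondecreasing payments gives the principal at least a given expected payoff.*

Theorem 4.5 and Corollary 4.6 are proved in Appendix C.

## 5 Discussion

For the problem of eliciting a given profile, heterogeneity alone is handled by the imitation graph, and noise alone is handled by linear mechanisms. Together they make the problem provably intractable, already for two agents. An evaluator with many pass/fail tests who wants an efficient general method must therefore restrict the mechanisms or the instances, or relax exact incentive compatibility.

Our hard instances rely on rare outcomes and on exponentially small differences in expected score. They leave open the complexity of the problem when scores lie in $[0,1]$ and incentives must have an inverse-polynomial margin. Other questions concern Gaussian noise, instances with two to six actions, whether EXPTIME-hardness survives strict incentives, and whether the problem with continuous effort lies in EXPTIME.

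## References

Ahmadi, S.; Beyhaghi, H.; Blum, A.; and Naggita, K. 2022. On classification of strategic agents who can both game and improve. arXiv:2203.00124.

Alon, T.; Dobson, M.; Procaccia, A. D.; Talgam-Cohen, I.; and Tucker-Foltz, J. 2020. Multiagent evaluation mechanisms. In *Proceedings of AAAI*.

Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition.

Berkowitz, S. J. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Bhattacharyya, A.; Gayen, S.; Meel, K. S.; Myrisiotis, D.; Pavan, A.; and Vinodchandran, N. V. 2024. Total variation distance for product distributions is #P-complete. arXiv:2405.08255.

Dobkin, D.; Lipton, R. J.; and Reiss, S. 1979. Linear programming is log-space hard for P. *Information Processing Letters* 8(2):96–97.

Dütting, P.; Roughgarden, T.; and Talgam-Cohen, I. 2020. The complexity of contracts. In *Proceedings of SODA*. arXiv:2002.12034.

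Fenner, S.; Gurjar, R.; and Thierauf, T. 2016. Bipartite perfect matching is in quasi-NC. In *Proceedings of STOC*. arXiv:1601.06319.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Guruganesh, G.; Schneider, J.; and Wang, J. R. 2021. Contracts under moral hazard and adverse selection. In *Proceedings of EC*.

Haghtalab, N.; Immorlica, N.; Lucier, B.; and Wang, J. Z. 2020. Maximizing welfare with incentive-aware evaluation mechanisms. In *Proceedings of IJCAI*.

Hoeffding, W. 1956. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27(3):713–721.

Kleinberg, J. M., and Raghavan, M. 2019. How do classifiers induce agents to invest effort strategically? In *Proceedings of EC*, 825–844.

Papadimitriou, C. H., and Yannakakis, M. 1986. A note on succinct representations of graphs. *Information and Control* 71(3):181–185.

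Renegar, J. 1992. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation* 13(3):255–352.

Saig, E.; Talgam-Cohen, I.; and Tolkowsky, Y. 2026. Multitask contracts: Realizing the value of bundling. arXiv:2612.06008.

Taşkesen, B.; Shafieezadeh-Abadeh, S.; Kuhn, D.; and Natarajan, K. 2022. Discrete optimal transport with independent marginals is #P-hard. arXiv:2203.01161.

## A Encoding Circuits by Product Distributions

A *product function* has the form $\omega(z)=a_0\prod_ia_i^{z_i}$ with positive rational $a_i$. For such a function, $\sum_z\omega(z)f(z)$ is an easily computed positive multiple of $\hat f(q)$, where $q_i=a_i/(1+a_i)$. We may therefore state floors and ceilings as bounds on sums of this kind.

**Lemma A.1.** *Given a Boolean circuit accepting $Z\subseteq\{0,1\}^d$, one can compute in polynomial time integers $e,B\ge1$ and a product function $R$ on $\{0,1\}^{d+2e}$ with the following properties.*

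1. *The set $W=\{z:R(z)=1\}$ consists of exactly one extension of each string in $Z$, and this extension adds exactly $e$ ones.*
2. *We have $1/B\le R\le B$ everywhere, and $R+1/R-2\ge1/B$ outside $W$.*

*Proof.* Assume the circuit consists of NAND gates. For a gate with inputs $a,b$, introduce four bits $g,\bar g,w,\bar w$ and the equations
$$a+b+2g-w-2=0,\qquad g+\bar g-1=0,\qquad w+\bar w-1=0.$$
For each $a,b$ these have a unique Boolean solution. In it, $g=\mathrm{NAND}(a,b)$ and exactly two of the new bits are ones. Add the equation $g-1=0$ for the output gate.

Let $E_j(z)$ be the left-hand side of the $j$th equation, so that $|E_j(z)|\le3$. Let $q_j$ be the $j$th prime. Set $R(z)=\prod_jq_j^{E_j(z)}$ and $B=\prod_jq_j^3$.

By unique factorization, $R(z)=1$ exactly when all equations hold. Otherwise $R(z)=i/i'$ for distinct positive integers with $ii'\le B$, and so $R+1/R-2=(i-i')^2/(ii')\ge1/B$. □

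## B Hardness of Problems 1–4

*Proof of Theorem 4.3.* Fix a language in EXPTIME and an input. The computation is described by a $T\times T$ tableau over a fixed alphabet $\Gamma$, where $\log T$ is polynomial in the input length. The first row and the two border columns are prescribed. Every other cell is a fixed function of the three nearest cells in the previous row. The input is accepted exactly when a designated cell of the last row holds a designated symbol. Let $C=T^2$.

**A packing program.** Introduce a variable in $[0,1]$ for each cell and symbol, and impose the following constraints.

- (P1) For each cell, its variables sum to at most $1$.
- (P2) For each non-prescribed cell and its three predecessors, and each assignment of symbols to these four cells that violates the rule, the four corresponding variables sum to at most $3$.
- (P3) The variable of a wrong symbol in a prescribed cell, or of a non-accepting symbol in the designated cell, is at most $0$.

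Give the variable for row $i$, column $j$ and symbol $a$ the *color* $(i\bmod2,\ j\bmod3,\ a)$. There are $D=6|\Gamma|$ colors, and no constraint contains two variables of the same color.

A *target* is any string $\tau\in\{0,1\}^L$, read as one field per color followed by a parity bit. Give each variable a distinct nonzero name that fits in a field. The target of a constraint has the names of its variables in their fields, zeros in the other fields, and even parity. Distinct constraints have distinct targets.

An *item* is a pattern in $\{0,1,*\}^L$ together with a tag in $\{0,\dots,D+1\}$, of one of two kinds.

- Each variable has one item. Its pattern has the variable's name in the field of its color and $*$ elsewhere, and its tag is $0$.
- Each constraint with right-hand side $\beta$ has $D+1-\beta$ *filler* items. Their pattern is the constraint's target, and their tags are $1,\dots,D+1-\beta$.

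An item *matches* a target if they agree outside the $*$ positions. Given values $\varphi\in[0,1]$ on the items, the *load* of a target is the total value of the items matching it. A target of odd parity matches no filler, so its load is at most $D$.

The *weight* of $\varphi$ is the total value of the variable items plus twice the total value of the fillers. The number $J$ of fillers is easily computed. Let $S=C+2J$.

**Claim 1:** *There is a $\varphi$ of weight $S$ with all loads at most $D+1$ if and only if the input is accepted. In that case, $\varphi$ on the variable items is the indicator of the tableau.*

If the input is accepted, take this indicator and give every filler the value $1$.

Conversely, let $X$ be the total value of the variable items. Let $X_1$ be the total value of the fillers of (P1), and $X_2$ that of the other fillers. Summing the loads of the (P1) targets gives $X+X_1\le(D+1)C$. Also $X_1\le DC$ and $X_2\le J-DC$. Hence
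$$X+2X_1+2X_2\le C+2J=S.$$
Equality forces every filler to have value $1$ and $X=C$. The load bounds now say that (P1)–(P3) hold, and each cell's variables must sum to exactly $1$. By (P3), (P2) and induction on the rows, the variables indicate the true tableau. By (P3), it is accepting. This proves Claim 1.

**Placing the items on one level.** Create features $(j,0),(j,1),(j,*)$ for each position $j\in[L]$, and one feature for each tag. An item is encoded by passing one feature per position and one tag. The encodings are recognizable in polynomial time, so we can apply Lemma A.1.

This gives $n$ features in all, together with $R$ and $B$. It identifies the items with a set $W$ of outcomes, each having $\kappa=L+1+e$ ones. Define
$$f_\varphi(z)=\begin{cases}1&\text{if }|z|>\kappa,\\ \varphi(z)&\text{if }z\in W,\\0&\text{otherwise.}\end{cases}$$
Every $f_\varphi$ is nondecreasing. Write $f_0$ for the case $\varphi\equiv0$.

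Let $\omega(z)$ be $2$ raised to the number of nonzero tags passed in $z$. Impose the floor and the two ceilings
$$\sum_z\omega(z)(2B)^{|z|-\kappa}\,(f-f_0)(z)\ge S,\qquad \sum_z\omega(z)R(z)^{\pm1}\,(f-f_0)(z)\le S. \tag{6}$$
The terms involving $f_0$ are constants. They are computable in polynomial time, since the sums of a product function over the levels of the cube are the coefficients of the polynomial $a_0\prod_i(1+a_i\xi)$.

**Claim 2:** *A function $f$ with values in $[0,1]$ satisfies (6) if and only if $f=f_\varphi$ for some $\varphi$ of weight $S$.*

For $f=f_\varphi$, each of the three sums in (6) equals the weight of $\varphi$. It remains to show that (6) forces $f=f_0$ outside $W$. Subtracting the average of the ceilings from the floor gives
$$\sum_z\omega(z)\left[(2B)^{|z|-\kappa}-\frac{R(z)+R(z)^{-1}}2\right](f-f_0)(z)\ \ge\ 0.$$
On $W$ the bracket is zero. If $|z|>\kappa$, the bracket is positive and $f-f_0\le0$. At every other outcome, the bracket is negative and $f-f_0\ge0$. No term is positive, so all terms vanish. This proves Claim 2.

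**One ceiling for all loads.** Let $\varepsilon=2^{-n-1}L^{-\kappa-2}$. For each $j\in[L]$ and $b\in\{0,1\}$, list the point that gives probability $L\varepsilon$ to $(j,b)$ and $(j,*)$, probability $0$ to the other position features, and probability $\varepsilon$ to each of the remaining $n-3L$ features.

Let $Y$ be the convex hull of these $2L$ points. Its elements are the points $y(s,t)$, where $s\ge0$, $\sum_js_j=L$ and $t\in[0,1]^L$, in which the features $(j,0),(j,1),(j,*)$ have probabilities
$$\varepsilon s_j(1-t_j),\qquad \varepsilon s_jt_j,\qquad \varepsilon s_j.$$

Suppose $t$ is a target $\tau$. Then an item that does not match $\tau$ has probability zero, and every matching item has the same probability
$$\mu(s)=\varepsilon^{\kappa-L}(1-\varepsilon)^{n-2L-\kappa}\prod_j\varepsilon s_j(1-\varepsilon s_j).$$
The probability $\psi(s)$ that more than $\kappa$ tests are passed does not depend on $\tau$. Therefore
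$$\hat f_\varphi(y(s,\tau))=\psi(s)+\mu(s)\cdot\mathrm{load}(\tau). \tag{7}$$
The last ceiling is $(Y,b)$, where $b=\psi(\mathbf 1)+(D+1)\mu(\mathbf 1)$.

**Claim 3:** *The function $f_\varphi$ satisfies this ceiling if and only if all loads are at most $D+1$.*

Necessity follows from (7) with $s=\mathbf 1$.

For sufficiency, first note that $\mu(s)\le\mu(\mathbf 1)$, by concavity of $\xi\mapsto\ln(\xi(1-\xi))$. Hoeffding (1956, Theorem 4) shows that, for a given number of independent trials with a given expected number of successes, the probability of exceeding an integer that is at least this expectation is largest when all success probabilities are equal. We have $n-L$ trials and expectation $(n-L)\varepsilon\le\kappa$, so $\psi(s)\le\psi(\mathbf 1)$.

Now take any $y(s,t)$ and let $d=\max_j\min(t_j,1-t_j)$. Round $t$ to a random target $\tau$ with independent coordinates and mean $t$. This target has odd parity with probability at least $d$, so (7) gives
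$$\mathbb E\,\hat f_\varphi(y(s,\tau))\le b-d\,\mu(\mathbf 1). \tag{8}$$

We bound the effect of rounding one coordinate at a time. Let $p_0,p_1$ be the probabilities of $(j,0),(j,1)$ before $t_j$ is rounded. Rounding lowers the expected value by exactly
$$p_0p_1\,\mathbb E\big[f_\varphi(1,1,\cdot)-f_\varphi(1,0,\cdot)-f_\varphi(0,1,\cdot)+f_\varphi(0,0,\cdot)\big],$$
where the expectation is over the other features. This is at most $p_0p_1\,\mathbb E f_\varphi(1,1,\cdot)$.

We have $p_0p_1\le d(L\varepsilon)^2$. An outcome that passes both $(j,0)$ and $(j,1)$ is not in $W$, so $f_\varphi(1,1,\cdot)$ vanishes unless at least $\kappa-1$ other tests are passed. That event has probability at most $2^n(L\varepsilon)^{\kappa-1}$. Summing over the $L$ coordinates, the total decrease is at most
$$d\,L\,2^n(L\varepsilon)^{\kappa+1}=d\,\varepsilon^\kappa/2\le d\,\mu(\mathbf 1).$$
Together with (8), this gives $\hat f_\varphi(y(s,t))\le b$ and proves Claim 3.

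By the three claims, the specification has a solution exactly when the input is accepted. All of its numbers have polynomially many bits. Theorem 3.1 now gives EXPTIME-hardness.

For discrete effort, take $Q=2L$. The argument from a mechanism to acceptance uses only pure actions, one even split, and the points $y(\mathbf 1,\tau)$, which put effort $1/L$ on each of $L$ actions. So hardness is preserved.

For membership in EXPTIME, there are only exponentially many profiles. Enumerate the subsets of agents and their admissible profiles. For each choice, solve the linear program in the $2^n$ values of $M$ that expresses monotonicity, $M(\mathbf 0)=0$, $M(\mathbf 1)=1$, and the best-response conditions. □

*Proof of Corollary 4.4.* Fix an EXPTIME-complete language. Apply the reduction to a machine that, on input $1^\nu$, writes the membership bits of all $2^\nu$ strings of length $\nu$ in consecutive cells and then accepts. The resulting instances are solvable.

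Given a string of length $\nu$, compute the item for the variable saying that this string's cell in the last row holds $1$. Extend it by the prescribed values of Theorem 3.1 to an outcome $z$. This takes polynomial time. By Theorem 3.1 and Claims 1–3, every successful $M$ has $M(z)>M(\mathbf 0)$ exactly when the string is in the language. □

## C Hardness with a Constant Number of Actions

*Proof of Theorem 4.5.* Membership follows from Theorem 4.2. For hardness, fix a deterministic polynomial-space machine and an input. Encode configurations by $a$-bit strings, let accepting configurations be fixed by the step function, and let $\gamma_0$ be the initial configuration. Put $T=2^a$.

Form a multigraph on the pairs $(t,\gamma)$ with $0\le t<2T$. For $t<2T-1$, there is an edge from $(t,\gamma)$ to $(t+1,\mathrm{next}(\gamma))$. For accepting $\gamma$, there is an edge from $(2T-1,\gamma)$ to $(0,\gamma_0)$. Finally, double the edge leaving $(0,\gamma_0)$. The graph is bipartite according to the parity of $t$.

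If the machine accepts, its run forms a subgraph with $T$ vertices on each side and $2T+1$ edges.

If it rejects, the edges can be assigned injectively to endpoints. Assign the extra copy of the doubled edge to $(0,\gamma_0)$, each remaining edge of the run to its head, and every other edge to its tail.

Name the vertices of each side by $\nu=2a$ bits. Describe an edge by its even endpoint, its odd endpoint, and a bit distinguishing parallel edges, and replace each bit $b$ by the pair $(b,1-b)$. Lemma A.1 then identifies the edges with a set $W\subseteq\{0,1\}^n$ of outcomes, all with the same number $\kappa$ of ones. We split an outcome into three blocks: the even endpoint, the odd endpoint, and the rest.

Let $\eta=1/(8B)$ and $\varepsilon=\eta/(2^nB)$, and define
$$A(f)=\sum_z\varepsilon^{|z|-\kappa}f(z),\qquad A_\pm(f)=\sum_z\varepsilon^{|z|-\kappa}R(z)^{\pm1}f(z),$$
$$G_0(f)=\sum_{w\in\{0,1\}^{2\nu}}\varepsilon^{|w|-\nu}f(w,\mathbf 1,\mathbf 1),\qquad G_1(f)=\sum_{w\in\{0,1\}^{2\nu}}\varepsilon^{|w|-\nu}f(\mathbf 1,w,\mathbf 1).$$
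Each is a positive multiple of $\hat f$ at a single point. The specification is
$$A(f)\ge2T+1,\qquad A_\pm(f)\le2T+1+\eta,\qquad G_0(f),\,G_1(f)\le T+\eta.$$

Suppose the machine accepts. Let $f$ indicate the outcomes that dominate one of the $2T+1$ edges of the run. The lowest nonzero level contributes exactly $2T+1$ to $A$ and $A_\pm$, and exactly $T$ to $G_0$ and $G_1$. Higher levels contribute at most $2^nB\varepsilon=\eta$. So $f$ is a solution.

Suppose the machine rejects, and let $f\ge0$ be any nondecreasing function. The injective assignment gives $\sum_{z\in W}f(z)\le G_0(f)+G_1(f)$. By Lemma A.1, the terms of $A(f)$ outside $W$ sum to at most $B\,(A_+(f)+A_-(f)-2A(f))$. Hence
$$(1+2B)A(f)\le G_0(f)+G_1(f)+B\,A_+(f)+B\,A_-(f). \tag{9}$$
Let $S=(1+2B)(2T+1)$. The floor makes the left side of (9) at least $S$. The ceilings make the right side at most $S-1+2\eta(1+B)\le S-\tfrac12$. So there is no solution.

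The ceilings list four points, so Theorem 3.1 gives an instance with seven actions. Duplicating actions handles larger $m$.

For the last assertion, multiply the conversion rates of all inadmissible actions by $1-\zeta$, for a small $\zeta>0$. In a yes-instance, this strictly lowers $V=Hu+(1-u)v$ at every inadmissible profile. Indeed, it lowers a selector probability, except when $s_2$ mixes only actions 1 and 2, and then it lowers $v$. Action 1 thus becomes the unique best response.

In a no-instance, the forward direction of Theorem 3.1 uses only a constant number of deviations. Normalize $M$ so that $M(\mathbf 0)=0$ and $M(\mathbf 1)=1$. Then $M$ is a convex combination of Boolean monotone mechanisms. The vector of gains from these deviations therefore ranges over a polytope of constant dimension whose vertices have polynomial bit length.

The minimum over this polytope of the largest gain is positive, and hence at least $2^{-P}$ for a fixed polynomial $P$ in the instance size. The perturbation changes each gain by at most $\zeta$ times the number of features. So a $\zeta$ of polynomial bit length preserves the answer. □

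*Proof of Corollary 4.6.* Write the specification above as $\hat f(p)\ge b_0$ and $\hat f(y_k)\le b_k$ for $k\in[4]$, and let $\zeta=1/(4S)$.

Action $0$ has probabilities $p$ and cost $b_0$. Action $k\in[4]$ has probabilities $y_k$ and cost $b_k$. A null action has all probabilities and its cost equal to zero. Add one coordinate, the only one that carries a reward. Its reward is $2/\zeta$, and its probability is $1$ under action $0$, is $1-\zeta$ under actions $1,\dots,4$, and is $0$ under the null action. We ask whether the principal can obtain $2/\zeta-b_0$.

If the machine accepts, scale a solution $f$ down so that $\hat f(p)=b_0$. Pay $f(z)$ when the new coordinate is $1$, and nothing otherwise. The agent's utility is zero for action $0$ and at most zero for the others, so the principal reaches the target.

Conversely, the target can be reached only with action $0$ and an expected payment of at most $b_0$. The null action guarantees the agent nonnegative utility, so the payment is exactly $b_0$ and the utility is zero. Let $f$ be the payment when the new coordinate is $1$. Then $\hat f(p)=b_0$ and $(1-\zeta)\hat f(y_k)\le b_k$ for all $k$. If the machine rejects, (9) gives $(1-\zeta)S\le S-\tfrac12$, which is false. □

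## D Algorithms for a Constant Number of Features or Actions

*Proof of Theorem 4.2, Part 1.* For each agent, the attainable feature vectors and the admissible ones form polytopes in constant dimension. Their inequality descriptions can be computed in polynomial time. The statement that $M$ incentivizes the agent is thus a first-order formula of polynomial size and constant degree, with $2^n$ free variables and $2n$ quantified variables.

For a constant number of variables, quantifier elimination and cylindrical algebraic decomposition take polynomial time (Basu, Pollack, and Roy 2006, Chapter 11). Eliminate the quantifiers for each agent separately. Then decompose $\mathbb R^{2^n}$ into cells on which all resulting polynomials, and the linear forms defining monotonicity, have constant sign. Count the incentivized agents at one sample point of each cell of monotone mechanisms, and return the best. □

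*Proof of Theorem 4.2, Part 2.* Normalize $M(\mathbf 0)=0$ and $M(\mathbf 1)=1$. Such mechanisms are the convex combinations of indicators of upward-closed sets $U$ with $\mathbf 1\in U$ and $\mathbf 0\notin U$.

For constant $m$, the polynomials $x\mapsto\hat M(F^k(x))$ have $d\le\ell(n+1)^m$ coefficients in total. After clearing a common denominator, the vector of these coefficients is $\Phi(M)=\sum_zM(z)\phi(z)$, where $\phi(z)\in\mathbb Z^d$ is computable in polynomial time. Let $\mathcal K$ be the polytope of all $\Phi(M)$. Its vertices are integer vectors of polynomial bit length.

We first show that the maximum of an integer linear function over $\mathcal K$ is computable in polynomial space. This amounts to maximizing $\sum_{z\in U}w(z)$ for integer weights $w(z)$ of polynomial bit length. Large weights on $\mathbf 0$ and $\mathbf 1$ enforce the two side conditions on $U$.

Form a bipartite graph with $w(z)$ left copies of each $z$ of positive weight and $-w(z')$ right copies of each $z'$ of negative weight. Join them whenever $z\le z'$. By the deficiency form of Hall's theorem, the optimum is the number of left vertices minus the size of a maximum matching.

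Matching size reduces to perfect matching by padding. Fenner, Gurjar, and Thierauf (2016) show that bipartite perfect matching has uniform circuits of quasipolynomial size and polylogarithmic depth. It is therefore decidable in space polylogarithmic in the size of the graph. Our graph has exponential size and polynomial-time adjacency queries, so polynomial space suffices.

Next, $\mathcal K$ is cut out by integer inequalities of polynomial bit length. We can thus test membership in $\mathcal K$ in polynomial space, by enumerating all linear functions of that length and comparing with their maxima.

Finally, enumerate all $(d+1)$-tuples of integer points of $\mathcal K$, and all sufficiently large sets of agents. For each choice, ask whether there exist a convex combination of the tuple and admissible profiles for these agents such that no deviation is profitable. By Carathéodory's theorem, this covers every mechanism. Each question is a polynomial-size sentence over the reals with two quantifier blocks, and sentences with a fixed number of blocks are decidable in polynomial space (Renegar 1992). □
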